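# Tight Price of Anarchy Bounds for Scheduling Games via Predictions with Error Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

In a scheduling game, each of $n$ players selects a machine, and each machine charges its users without seeing who else is in the system. A prediction $\hat n$ of the number of players is known to yield a price of anarchy that grows linearly with the error $|n-\hat n|$. We ask what can be guaranteed when the prediction comes with an error bar, $\hat n\pm\Delta$.

We consider unweighted players, parallel machines with arbitrary non-decreasing costs, and mechanisms that may overcharge but must always admit a pure Nash equilibrium. For $\hat n\ge\Delta$, we show that the best pure price of anarchy achievable over the whole range is $\Theta(\sqrt\Delta)$. In particular, it is $\Theta(\sqrt N)$ for games known to have at most $N$ players, where the previous upper bound was $O(N)$. We also show that, without a prediction, no such mechanism guarantees $o(n^{(\sqrt5-1)/2})$ for every number $n$ of players. This raises the exponent of the known lower bound from $0.5$ to $0.618$.

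## 1 Introduction

In a scheduling game, a machine $e$ that is selected by $\ell$ players incurs a cost $c_e(\ell)$, and a cost-sharing mechanism determines what each of these players pays. The designer wants the total payment in every pure Nash equilibrium to be close to the cost of an optimal schedule. The worst ratio between the two is the *price of anarchy* (PoA). A *resource-aware* mechanism may use the cost functions of all the machines, but the charges on a machine cannot depend on players who are not using it. For arbitrary non-decreasing costs, the best known bounds on the PoA of such mechanisms are $\Omega(\sqrt n)$ and $O(n)$ [Christodoulou et al., 2017].

Gkatzelis et al. [2022] gave the mechanism a prediction $\hat n$ of the number of players. They obtained a PoA of $\min\{4(\delta+1),4n\}$, where $\delta=|n-\hat n|$, even on series-parallel networks. This guarantee is very strong when the prediction misses by a few players. The error is additive, however, so a prediction that misses by ten percent gives a bound that is again linear in $n$.

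Demand forecasts often come with a margin of error. A designer who is told to expect $\hat n\pm\Delta$ players has little reason to favor the midpoint, and would like a guarantee for the entire range. This leads to our question:

> *What is the best price of anarchy that a decentralized mechanism can guarantee when its prediction comes with an error bar?*

### 1.1 Our Results

All of our results concern pure equilibria, unweighted players, parallel machines with non-decreasing costs, and resource-aware mechanisms that may overcharge. We require *stability*: an equilibrium must exist for every set of players, whether or not the forecast is right.

**A Mechanism for Predictions with Error Bars (Section 3).** Our main result is a stable mechanism that, given $\hat n$ and $\Delta\ge1$, has PoA $O(\sqrt\Delta)$ whenever $\delta\le\Delta$. If the error bar is wrong, its PoA is $O(\sqrt\Delta+\min\{\delta,n\})$. Over the same range, the guarantee of Gkatzelis et al. [2022] is $O(\Delta)$, although it is the better one when $\delta$ is well below $\sqrt\Delta$. Taking $\hat n=\Delta$, we get a PoA of $O(\sqrt N)$ from an upper bound $N$ on the number of players alone.

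The mechanism of Gkatzelis et al. [2022] is an ordered protocol, and we show that ordered protocols cannot guarantee $o(\Delta/\log^2\Delta)$. Our mechanism departs from them in one respect: at certain loads, the last user of a machine pays a surcharge that disappears when a later player joins. We arrange that these loads never occur in equilibrium. This lets one machine act as a *gate*. While the gate is closed, few players can be on penalized parts of the system, and it can be open only if there are enough players for the penalties to be affordable.

**Lower Bounds (Section 4).** For $\hat n\ge\Delta$, every stable mechanism has PoA $\Omega(\sqrt\Delta)$ somewhere in the range, so our mechanism is optimal up to a constant factor. We then consider mechanisms that receive no prediction. If such a mechanism has PoA at most $f(n)$ for every $n$, with $f$ non-decreasing, we prove that $f(n)\cdot f(8f(n))=\Omega(n)$. This rules out $f(n)=o(n^{\phi})$, where $\phi=(\sqrt5-1)/2\approx0.618$. Since knowing $n$ within a constant factor gives $O(\sqrt n)$, even this crude prediction improves the PoA by a polynomial factor.

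### 1.2 Related Work

Chen et al. [2010] initiated the design of cost-sharing protocols with good equilibria, and von Falkenhausen and Harks [2013] studied it for scheduling. Resource-aware protocols were introduced by Christodoulou and Sgouritsa [2016]. Christodoulou et al. [2017] obtained constant PoA on machines with convex and concave costs, and proved the $\Omega(\sqrt n)$ bound for capacitated constant costs. Our $\Omega(\sqrt\Delta)$ bound is their result moved to an arbitrary interval.

Our mechanism builds on three earlier ideas. Gkatzelis et al. [2021] proposed following an online algorithm instead of the optimum. Gkatzelis et al. [2022] placed moderate penalties on loads that exceed the online allocation. The third idea is to eliminate bad profiles by making sure that some player wants to leave them. It appears in the Never-Walk-Alone protocol of Christodoulou et al. [2020], for concave costs, and in the *enforcers* of Gkatzelis et al. [2021], which require information about who participates and a restriction on the costs. Our gate needs neither assumption.

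Sun et al. [2024] study online algorithms whose predictions come with a measure of uncertainty. Christodoulou et al. [2025, 2026] use demand predictions in coordination mechanisms for congestion games with affine and polynomial latencies. The first of these papers also lets the designer specify an error tolerance.

## 2 Preliminaries

There is a finite set of machines, and each machine $e$ has a non-decreasing cost function $c_e:\mathbb N\to\mathbb R_{\ge0}$ with $c_e(0)=0$. The players come from an unbounded universe with a fixed ordering $\pi$. Each player selects one machine, and the *load* of a machine is the number of its users. We write $\mathrm{OPT}(n)$ for the least total cost of scheduling $n$ players.

**Cost-Sharing Mechanisms.** We use the model of Gkatzelis et al. [2022]. Given the machines and the prediction, a mechanism chooses functions $\hat c_e\ge c_e$, which need not be monotone. When $e$ has load $\ell$, it divides $\hat c_e(\ell)$ into non-negative shares that depend only on its set of users. In an *ordered protocol*, the $t$-th user of $e$ according to $\pi$ pays $\hat c_e(t)-\hat c_e(t-1)$.

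**Equilibria and Price of Anarchy.** An *equilibrium* is a pure profile in which no player can lower her share by changing machines. Its *cost* is the sum of the shares. The PoA with $n$ players is the worst ratio of the cost of an equilibrium to $\mathrm{OPT}(n)$, which is measured with the original costs. We set $0/0=1$.

**Predictions.** A prediction is a pair of positive integers $(\hat n,\Delta)$, and its error is $\delta=|n-\hat n|$.

**Capacitated Machines.** In our lower bounds, a machine with *cost* $x$ and *capacity* $y$ costs $x$ at loads $1,\dots,y$. At higher loads its cost is so large that an equilibrium overloading it would already violate the bound under discussion. A *small* machine has cost $1$ and capacity $1$. We call $w_e=\hat c_e(1)$ the *opening price* of $e$.

## 3 Scheduling Games with General Cost Functions and an Error Bar

We first explain why ordered protocols do not suffice (Section 3.1) and introduce a slightly larger class (Section 3.2). We then define our mechanism (Section 3.3) and analyze it (Sections 3.4 and 3.5).

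### 3.1 Warm-Up: The Limits of Ordered Protocols

To make the players open a large machine, an ordered protocol has to overcharge the small ones. Whatever price it chooses for them, there may be another large machine that costs slightly more.

**Theorem 1.** *For $\hat n=\Delta$, there is an instance on which every ordered protocol has PoA $\Omega(\Delta/\log^2\Delta)$ for some $n$ with $\delta\le\Delta$.*

*Proof.* Let $M$ be the largest power of two with $M(\log_2M+2)\le2\Delta$. Take $M$ small machines and, for each $\lambda=1,2,4,\dots,M$, a large machine with cost $\lambda$ and capacity $M$. We may assume that the PoA is at most $M/12$.

When all the machines are full, the optimum is below $3M$. The opening prices of the small machines therefore sum to at most $M^2/4$, and at least half of them are at most $M/2$. Hence, for some power of two $\lambda\le M/2$, at least $M/(2\log_2M)$ of them lie in $(\lambda/2,\lambda]$.

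Let the players arrive in the order $\pi$, each choosing a cheapest machine. Every profile along the way is an equilibrium. Stop when the last small machine with opening price at most $\lambda$ is taken. No machine of cost above $\lambda$ has been opened, so the players fit on the large machines of cost at most $2\lambda$, and the optimum is below $4\lambda$. The equilibrium costs at least $M\lambda/(4\log_2M)$, so the ratio is at least $M/(16\log_2M)$. ∎

### 3.2 Two-Price Protocols

We view machine $e$ as a stack of *slots* $(e,1),(e,2),\dots$, and write $c(s)=c_e(t)$ for $s=(e,t)$. An *allocation* is a finite set of slots that is closed downward on every machine. In any profile, the users of a machine occupy its lowest slots in the order $\pi$, and the other slots are *free*.

A *two-price protocol* gives each slot an *inner price* $\mu(s)$ and a *top price* $\nu(s)\ge\mu(s)\ge0$. The last user of a machine pays the top price of her slot, and the other users pay their inner prices. A slot is *firm* if its two prices are equal. The *ceiling* $\gamma(s)$ is the largest top price at or below $s$.

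**Lemma 2.** *In an equilibrium, no player pays more than the ceiling of any free slot. Consequently, if there are $n$ players and $A$ is any allocation of size $n$, no player pays more than $\max_{s\in A}\gamma(s)$.*

*Proof.* If $s$ is free, the users of its machine occupy lower slots, and any other player could move to a slot at or below $s$. For the second claim, either $A$ is the occupied set or it contains a free slot. ∎

**Lemma 3.** *Let $S$ be an allocation whose highest slot on each machine is firm, and let $P=\max_{s\in S}\mu(s)$. Suppose that the lowest free slot of every machine has top price at least $P$, except possibly on one machine $e^*$ that has a slot in $S$ of inner price $P$. Then every set of $|S|$ players has an equilibrium that occupies $S$.*

*Proof.* Let $\bar\mu(s)$ be the largest inner price at or below $s$. Sort $S$ by $\bar\mu$, breaking ties by machine, with $e^*$ last, and then by height. Assign the players to this list in the order $\pi$. The player on $s$ pays $\mu(s)\le\bar\mu(s)\le P$. Suppose that she moves to another machine $e$.

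If $e$ has a slot after $s$ in the list, she takes the first such slot $s'$ and pays $\mu(s')$. The slots of $e$ with equal $\bar\mu$ are consecutive in the list, so $s'$ is the lowest slot of $e$ with its value of $\bar\mu$. Thus $\mu(s')=\bar\mu(s')\ge\bar\mu(s)$.

Otherwise $e\ne e^*$, since the list ends on $e^*$ if there is such a machine. She then takes the lowest free slot of $e$ and pays at least $P$. ∎

### 3.3 The Cost-Sharing Mechanism

Let $a=\max\{1,\hat n-\Delta\}$, $b=\hat n+\Delta$ and $K=\lceil\sqrt{2\Delta}\rceil$. Then $K\ge2$ and $b-a\le K^2$, and our goal is a PoA of $O(K)$.

The mechanism has two layers. The *base prices* protect machines of cost about $\tau$ by placing a penalty of about $\tau$ on slots that are not needed until the optimum exceeds $K\tau$. These penalties total $O(K^2\tau)$, which is affordable once the optimum is that large. Until then, a *patch* ensures that only $O(K)$ of them are paid.

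**Online Algorithm and Levels.** Round every positive cost up to a power of two. In the rest of Section 3, $c$ denotes the rounded costs, while $\mathrm{OPT}$ still refers to the original ones.

The online algorithm of Gkatzelis et al. [2021] gives allocations $A_1\subset\dots\subset A_b$, with $|A_n|=n$, that are within a factor $4$ of the rounded optimum. We recall the argument. For $\lambda=0$ and then for each power of two $\lambda$ in increasing order, let $n_\lambda\le b$ be the largest number of players that can be scheduled at cost at most $\lambda$. Extend the current allocation to size $n_\lambda$, one slot at a time, using slots of such a schedule. The cost is then at most $2\lambda$.

Let $L_n$ be the cost of $A_n$, rounded up to a power of two if it is positive. Then $L_n\le16\,\mathrm{OPT}(n)$. The slot added at step $n$ has *level* $L_n$, and slots outside $A_b$ have level $\infty$. By construction,

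$$\text{slots of level at most }\lambda\text{ on distinct machines satisfy }\textstyle\sum_s c(s)\le\lambda.\tag{1}$$

**Checkpoints.** A finite positive level is *heavy* if some machine has two slots of that level. Let $\tau_1$ be the smallest heavy level that is at least $L_a/K$. Given $\tau_r$, let $H_r$ be the largest heavy level that is at most $K\tau_r$.

- If $H_r>\tau_r$, we call $r$ *close* and set $\tau_{r+1}=H_r$.
- Otherwise, $\tau_{r+1}$ is the smallest heavy level above $K\tau_r$.

The sequence, which may be empty, stops when the required level does not exist. Note that $\tau_{r+1}\ge2\tau_r$ and $\tau_{r+2}>K\tau_r$.

Let $X_r\supseteq A_a$ be the set of slots of level at most $K\tau_r$. Fix a machine $g_r$ with two slots of level $\tau_r$, and let $v_r$ be its second-highest slot of that level. A machine is *$r$-special* if it is $g_r$ or has a slot $s\in X_r$ with $c(s)>\tau_r$. By (1), there are at most $K/2+1\le K$ such machines.

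**Base Prices.** For $s\notin A_b$, the base price is $\beta(s)=\max\{c(s),2L_b\}$. For $s\in A_b$, it is the largest of the following values that apply, over all $r$, or $0$ if none does.

- **(B1)** $c(s)$, if $s$ is the lowest slot of its machine with that cost.
- **(B2)** $\frac32\tau_r$, if $s$ is the lowest slot of its machine outside $X_r$.
- **(B3)** $\frac54\tau_r$, if $s=v_r$.
- **(B4)** $\frac54\tau_{r+1}$, if $r$ is close and $s$ is the lowest slot outside $X_r$ on an $r$-special machine.

The *key* $\kappa(s)$ is the largest base price at or below $s$. Every positive key is $1$, $\frac54$ or $\frac32$ times a power of two. The rules directly give the following properties.

- **(K1)** $c(s)\le\kappa(s)\le\frac32\,\mathrm{level}(s)$.
- **(K2)** If $s\notin X_r$, then $\kappa(s)\ge\frac32\tau_r$.
- **(K3)** If $s\in X_r$, then $\kappa(s)\le\max\{c(s),\frac54\tau_r\}$, unless $r$ is close and $s$ is at or above $v_{r+1}$.

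Let $Z_r$ consist of the slots of $X_r$ that have $c(s)>H_r$ or lie at or above $v_{r+1}$. If $r$ is close, these are exactly the slots of $X_r$ with key above $H_r$. We claim that

$$|Z_r|\le K+2.\tag{2}$$

Apart from $v_{r+1}$ and the slot above it, every slot of $Z_r$ has a level $\lambda\in(H_r,K\tau_r]$. This level is not heavy, so by (1) it has at most $\lambda/(2H_r)$ slots with $c(s)>H_r$. If $r$ is close, then $H_r\ge2\tau_r$, and the level has at most one more slot of $Z_r$, on $g_{r+1}$. In both cases it contributes at most $\lambda/(2\tau_r)$ slots. Summing over $\lambda$ gives (2).

**Patches.** Both prices of a slot equal its base price unless a patch changes them. Keys always refer to the base prices. Fix $r$, and write $\tau,H,X,g$ for $\tau_r,H_r,X_r,g_r$.

The *crowd* of $r$ consists of the slots outside $X$ with key at most $H$. It is contained in $A_b$, and by (K2) it is empty unless $r$ is close. By (B3) and (B4), it avoids $g_{r+1}$ and the $r$-special machines. Hence any slot of $X$ that lies below a crowd slot has key at most $\frac54\tau$.

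List the crowd as $q_1,\dots,q_m$ in order of key, breaking ties by machine and then by height. If $m<6K$, there is no patch $r$. Otherwise, let

$$J=5K,\qquad\theta=\kappa(q_J)\in[\tfrac32\tau,H],\qquad\varepsilon=\tau/(4m^2).$$

The patch is built in three steps.

*Step 1: batches and the gate.* Let $u$ and $u'$, with $u$ below $u'$, be the two highest slots of $g$ with key at most $\theta$. They exist because $v_r$ and the slot above it have key $\frac54\tau$, and they lie in $X$. Define

$$Y=\{s\in X:\kappa(s)\le\theta\}\setminus\{u,u'\}.$$

A slot of $X$ is *late* if its key is in $(\theta,H]$. By (K3), its key equals its cost, so its machine is $r$-special. If machine $e$ has $d_e>0$ late slots, let $k_e\tau$ be the cost of the highest one. Then $k_e\ge2$ is an integer, and $\sum_ek_e\le K$ by (1).

On each such machine, form $\lfloor d_e/k_e\rfloor$ consecutive *batches* of $k_e$ slots each. They start at the lowest late slot if $e\ne g$, and at $u$ if $e=g$. The two slots directly above the batches of $g$ form the *gate*; if $g$ has no batches, the gate is $\{u,u'\}$. The remaining late slots are *leftovers*, and there are fewer than $K$ of them. Thus $X$ is the disjoint union of $Y$, the batches, the gate, the leftovers and $Z_r$.

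*Step 2: the opening point.* Let $D_g$ be the total size of the batches on $g$. List the other batches, from bottom to top on each machine. Let $D_i$ be the total size of the first $i$ of them, and $D$ the total size of all of them. Set

$$j^*=\min\{m-K,\ J+D-1\},\qquad i^*=\max\{i:\ j^*+D_i\le J+D-1\}.$$

Either $j^*=J+D-1$ and $i^*=0$, or $j^*=m-K\ge J$. Since batches have at most $K$ slots, in both cases

$$J+D-K\le j^*+D_{i^*}\le J+D-1.\tag{3}$$

*Step 3: prices.* Define the strictly increasing sequence

$$p_j=j\varepsilon+\begin{cases}\theta&\text{if }j\le J,\\ \kappa(q_j)&\text{if }J<j\le m-K,\\ H&\text{if }m-K<j\le m.\end{cases}$$

Call $q_j$ *marked* if $j\le J+1$, or $j=j^*+1$, or $j>m-K$, or $\beta(q_j)=\kappa(q_j)$. An unmarked slot $q_j$ has the same key as the slot below it, and that slot is therefore $q_{j-1}$. The prices are as follows.

- A marked slot $q_j$ is firm with price $p_j$. Unmarked slots keep their base price.
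- Leftovers are firm with price $\frac54H$.
- The lower gate slot has $\mu=\frac32\tau$ and $\nu=p_J$. The upper gate slot is firm with price $p_{j^*+1}$.
- The slots in the lowest batch of a machine have $\mu=\frac32\tau$, and those in its other batches have $\mu=0$.
- The highest slot of each batch is firm. The lowest slot of each batch on $g$ has $\nu=p_J$. The remaining batch slots have $\nu=H+J\varepsilon$ if they are on $g$ or in one of the first $i^*$ other batches, and $\nu=p_m$ otherwise.

We say that the patch *touches* the crowd, the batches, the gate and the leftovers. These slots have level at least $\tau_r$ and key in $(\tau_r,\tau_{r+1}]$, so different patches touch different slots. We write $W$ for the union of $Y$, the batches, the gate and the crowd. This completes the definition of the mechanism.

**Theorem 4.** *For parallel machines with non-decreasing costs and any prediction $(\hat n,\Delta)$, our mechanism is stable. Its PoA is $O(\sqrt\Delta)$ if $\delta\le\Delta$, and $O(\sqrt\Delta+\min\{\delta,n\})$ in all cases. The implied constants are absolute.*

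### 3.4 Feasibility and Stability

**Lemma 5.** *The prices have the following properties.*

*(a) If $s$ is not in a batch or a gate, some slot at or below $s$ has inner price at least $\kappa(s)$. If $s$ is untouched, then $\gamma(s)=\kappa(s)$.*

*(b) The charges cover the cost of every machine at every load.*

*(c) For each patch, $Y=\{s:\gamma(s)\le\theta\}$ and $W=\{s:\gamma(s)<\frac54H\}$, and every touched slot has ceiling at most $\frac54H$.*

*(d) Let $x\in\{\frac54\tau_r,\frac32\tau_r\}$. If a slot of key at least $x$ is occupied, some player pays at least $x$.*

*Proof.* (a) The slots that a patch touches on a machine are consecutive, and they end at the machine's highest slot of key at most $H$. An untouched slot above them has key at least $\frac54H$, which bounds every price of the patch. So if $s$ is untouched, no price at or below it exceeds $\kappa(s)$, and the lowest slot with the same key is untouched and has price $\kappa(s)$. Leftovers and marked slots are priced at least at their keys. The claim for an unmarked $q_j$ follows from the claim for $q_{j-1}$.

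(b) Let $s$ be the highest occupied slot. By (a) and (K1), we may assume that $s$ is in a batch or a gate. If the lowest batch of that patch on the machine is full, its users pay at least $\frac32\tau k_e\ge c(s)$. Otherwise, $s$ is in that batch, or in a gate equal to $\{u,u'\}$. Then either $\nu(s)>H\ge c(s)$, or $s\in\{u,u'\}$ and $\nu(s)>\theta\ge c(s)$.

(c) Each slot of $Y$ is untouched or is touched by an earlier patch, whose prices are at most $\frac54\tau<\theta$. Its ceiling is thus at most $\theta$. The lowest touched slot on each machine has top price above $\theta$. All prices in $W$ are at most $p_m<\frac54H$, and leftovers have ceiling $\frac54H$. Every remaining slot has key at least $\frac54H$. Its ceiling is either its key or, if a later patch touches it, more than that patch's $\theta$, which is at least $\frac32H$.

(d) This follows from (a) unless the slot is in a batch or gate of some patch $r'$. In that case $\tau_r<x\le\tau_{r'+1}$, so $r'\ge r$. The lowest slot that patch $r'$ touches on the machine has inner price $\frac32\tau_{r'}\ge x$. ∎

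**Lemma 6.** *The mechanism is stable.*

*Proof.* For every $n$, we find an allocation of size $n$ that satisfies Lemma 3.

**Outside the patches.** Suppose that no patch has $|Y|<n\le|W|$. Sort all slots by ceiling, breaking ties by machine and then by height. Let $S$ consist of the first $n$ slots, and let $s$ be the last of them.

By Lemma 5(c), $S$ contains all or none of each set $W\setminus Y$. Every non-firm slot lies in such a set, as does the slot above it, so the highest slots of $S$ are firm. The lowest slot with ceiling $\gamma(s)$ on the machine of $s$ lies in none of these sets. It is therefore firm with price $\gamma(s)$, and $P=\gamma(s)$. We take this machine as $e^*$.

On any other machine, the lowest free slot has ceiling at least $P$. By the tie-breaking rule, it is the lowest slot with that ceiling, so its top price is at least $P$.

Now suppose that $|Y|<n\le|W|$ for some patch. We use allocations between $Y$ and $W$ that contain only whole batches, and both gate slots or neither. Since $Y$ contains the sets $W$ of all earlier patches, the highest slots of these allocations are firm. By Lemma 5(c), a lowest free slot outside $W$ has top price at least $\frac54H>P$. So we only need to check the lowest free slots that lie in $W$.

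**Closed gate.** List all the batches, including those on $g$, from bottom to top on each machine. Take $Y$, any initial part of this list, and $q_1,\dots,q_j$ with $0\le j\le J$. Then $P\le\theta+j\varepsilon$.

A lowest free slot in a batch or in the gate has top price at least $p_J\ge P$. One in the crowd could be unmarked only if it were $q_{j+1}$, which is marked. Its price is therefore at least $p_{j+1}>P$. Since batches have at most $K\le J$ slots, these allocations attain every size from $|Y|$ to $|Y|+D_g+D+J$.

**Open gate.** Take $Y$, the batches on $g$, the gate, the first $i\ge i^*$ other batches, and $q_1,\dots,q_j$ with $j^*\le j\le m$. A lowest free slot in a batch has top price $p_m\ge P$.

If $j=j^*$, then $P=p_{j^*+1}$, and every lowest free crowd slot is marked and has price at least $P$. If $j>j^*$, then $P=p_{j'}$, where $q_{j'}$ is the last marked slot among $q_1,\dots,q_j$. A lowest free crowd slot is then either marked, with price above $P$, or it is $q_{j+1}$ and lies on the machine of $q_{j'}$. We take that machine as $e^*$.

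Since $m-j^*\ge K$, these allocations attain every size from $|Y|+D_g+2+j^*+D_{i^*}$ to $|W|$. By (3), the first of these sizes is at most $|Y|+D_g+D+J+1$, so no size is missed. ∎

### 3.5 Price of Anarchy

Fix an equilibrium with $n$ players, and let $S$ be its set of occupied slots. The next lemma shows that surcharges are never paid, so the equilibrium costs $\mu(S)=\sum_{s\in S}\mu(s)$.

**Lemma 7.** *The highest occupied slot of every machine is firm.*

*Proof.* Suppose that the last user $y$ of machine $e$ occupies a non-firm slot $s$, and consider the patch that touches $s$. She pays at least $p_J>p_1=\gamma(q_1)$. By Lemma 2, the slot $q_1$ is occupied, by a player $z$ who pays $p_1$. This player is not on $e$, because $e$ is special for this patch.

If $z$ precedes $y$ in $\pi$, then $z$ can move to $e$ and pay the inner price of a slot at or below $s$. This price is at most $\theta<p_1$. If $y$ precedes $z$, then $y$ can move to the machine of $z$, take a slot at or below $q_1$, and pay at most $p_1$. Both cases contradict the equilibrium condition. ∎

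We can now show that the gate stays closed until the demand is large.

**Lemma 8.** *If patch $r$ exists and $n\le|X_r|$, then every player pays at most $p_J$, and $S$ lies in the union of $Y$, the batches and $\{q_1,\dots,q_J\}$.*

*Proof.* Suppose that the upper gate slot is occupied. Then so are the lower gate slot and the batches on $g$, and some player pays $p_{j^*+1}$. By Lemma 2, $Y$ and $q_1,\dots,q_{j^*}$ are occupied. The first $i^*$ other batches are occupied too: if $i^*>0$, then $j^*=m-K$, and their ceilings are at most $H+J\varepsilon<p_{j^*+1}$. By (3),

$$n\ge|Y|+D_g+2+j^*+D_{i^*}\ge|Y|+D_g+2+D+4K.$$

By (2), the leftovers and $Z_r$ together have at most $2K+1$ slots. Hence $n>|X_r|$, a contradiction.

So the upper gate slot is free, and by Lemma 7 the lower one is free as well. By the same lemma, the lowest free slot of $g$ is in $Y$, or begins a batch, or is the lower gate slot. Its top price is at most $p_J$, and all inner prices below it are at most $\theta$. Thus the users of $g$ pay at most $p_J$, and everyone else could move to $g$ and pay at most $p_J$.

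It remains to exclude the other slots. A slot $q_j$ with $j>J$ has a marked slot of price at least $p_{J+1}$ at or below it. Leftovers have price $\frac54H>p_J$. Slots of key above $H$ are excluded by Lemma 5(d) with $x=\frac54\tau_{r+1}$. ∎

**Lemma 9.** *Let $n\le b$ and $L=L_n>0$. Then $S\subseteq A_b$, every player pays at most $2KL$, and all but at most two players pay at most $2L$.*

*Proof.* The ceilings in $A_b$ are at most $\frac32L_b$, and the slots outside it have price at least $2L_b$. If one of the latter were occupied, Lemma 2 would give $n>b$.

By (K1) and Lemma 5, a slot of $A_n$ has ceiling at most $\frac32L$ unless it is touched by a patch $r$ with $\tau_r\le L<\tau_{r+1}$. If there is no such patch, the claim follows from Lemma 2.

Otherwise the patch is unique, and $A_n\subseteq X_r$. By Lemma 8, everyone pays at most $p_J\le\theta+L/4\le2KL$. If $\theta\le\frac32L$, we are done. If not, $A_n$ has no late slot by (K1), so the patch touches at most the two slots $u,u'$ of $A_n$. As soon as anyone pays more than $\frac32L$, Lemma 2 shows that all other slots of $A_n$ are occupied. Their users, at least $n-2$ of them, pay at most $\frac32L$ each. ∎

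*Proof of Theorem 4.* Lemmas 5(b) and 6 show that the mechanism is feasible and stable. We first bound the cost when $n\le b$. Let $L=L_n\le16\,\mathrm{OPT}(n)$. If $L=0$, all ceilings in $A_n$ are zero and nobody pays anything, so assume that $L>0$.

Let $r$ be the least index with $L\le K\tau_r$. For convenience, we set $\tau_0=0$ and append $\infty$ to the sequence of checkpoints. We use two estimates on the inner prices.

- The (B1) values at least double along each machine. By (1), they sum to at most $2\lambda$ over the slots of level at most $\lambda$.
- Rules (B2)–(B4) with index $i$, together with patch $i$, add $O(K^2\tau_i)$ in total. Indeed, (B2) applies to at most $b-a\le K^2$ slots, and the terms $j\varepsilon$ sum to at most $\tau_i$. All other increases concern $O(K)$ slots and are at most $\frac54K\tau_i$ each.

Since $K\tau_{r-1}<L$, the indices below $r$ add $O(KL)$ in total. The other indices affect only slots of level at least $\tau_r$.

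**Near a checkpoint: $n\le b$ and $\tau_r\le L$.** Here $n\le|X_r|$. Let $X'=X_r\setminus Z_r$ and $h=\max\{H_r,\frac54\tau_r\}$. By (K3), the keys in $X'$ are at most $h\le\tau_{r+1}$, so the indices above $r$ do not affect $X'$. Index $r$ affects $S\cap X'$ only through $v_r$ and, by Lemma 8, through batches, whose inner prices sum to at most $\frac32K\tau_r$. Hence $\mu(S\cap X')=O(KL)$. By Lemma 9, it now suffices to show that $|S\setminus X'|\le6K$.

If patch $r$ exists, this follows from Lemma 8. Otherwise the crowd has fewer than $6K$ slots, and the ceilings in $X'$ are at most $h$. If $S\setminus X'$ lies in the crowd or in $Z_r$, we are done. If not, $S$ contains a slot of key at least $x$, where $x=\frac54\tau_{r+1}$ if $r$ is close and $x=\frac32\tau_r$ otherwise. By Lemma 5(d), someone pays at least $x>h$. Lemma 2 then gives $X'\subseteq S$, so $|S\setminus X'|\le|Z_r|\le K+2$.

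In this case, therefore, the equilibrium costs $O(KL)$.

**Between checkpoints: $n\le b$ and $\tau_r>L$.** The two estimates give $\mu(A_n)=O(KL)$. By Lemma 9, at most $\min\{b-n,n\}$ players are outside $A_n$, and the cost is $O(K+\min\{b-n,n\})\cdot L$. If $n<a$, then $b-n<2\delta$, and this is the claimed bound.

Now let $n\ge a$. If $r>1$, then $\tau_r>K\tau_{r-1}$, so $r-1$ is not close and no heavy level lies in $(\tau_{r-1},\tau_r)$. If $r=1$, no heavy level lies in $[L_a/K,\tau_1)$. In both cases, no level in $[L/K,L]$ is heavy. Moreover, every price in $A_n$ that does not come from (B1) is at most $\frac32\tau_{r-1}$. Hence $\gamma(s)\le c(s)+\frac32L/K$ for $s\in A_n$.

Match the players outside $A_n$ with the free slots of $A_n$. There are at most $b-n\le K^2$ pairs, and by Lemma 2 each player pays at most the ceiling of her partner. A slot of level below $L/K$ has $c(s)<L/K$. The slots of any level $\lambda\in[L/K,L]$ lie on distinct machines, so their costs sum to at most $\lambda$. These players therefore pay at most

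$$K^2\cdot\frac52\cdot\frac LK+2L=O(KL).$$

**Underprediction: $n>b$.** We have $\mu(A_b)=O(KL_b)$. This is trivial if $L_b=0$, and otherwise every equilibrium with $b$ players occupies $A_b$, so the cases above apply. Any positive payment outside $A_b$ exceeds all ceilings in $A_b$, and so forces $A_b\subseteq S$. Hence at most $n-b\le\min\{\delta,n\}$ players outside $A_b$ pay anything. By Lemma 2, applied to an optimal allocation, each of them pays at most $\max\{2L_b,2\,\mathrm{OPT}(n)\}\le32\,\mathrm{OPT}(n)$. ∎

Choosing $\hat n=\Delta=\lceil N/2\rceil$ gives the following.

**Corollary 10.** *For parallel machines with non-decreasing costs and any given $N$, there is a stable resource-aware mechanism with overcharging whose PoA is $O(\sqrt N)$ in every game with at most $N$ players.*

## 4 Lower Bounds for All Stable Mechanisms

Our lower bounds start from an equilibrium, which exists by stability, and obtain another one by removing players.

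**Lemma 11.** *Take an equilibrium and remove all the users of a set $F$ of machines. If every remaining player pays at most $\min_{e\in F}w_e$, the result is an equilibrium for the remaining players.*

*Proof.* Neither the payments of the remaining players nor their costs of moving to a machine outside $F$ have changed. Moving to $e\in F$ costs $w_e$. ∎

### 4.1 Mechanisms with an Error Bar

The following is the bound of Christodoulou et al. [2017], shifted by a machine of cost zero. We include a proof for completeness.

**Theorem 12.** *For every $\hat n\ge\Delta$, there is an instance on which every stable mechanism has PoA at least $\sqrt\Delta/4$ for some $n$ with $\delta\le\Delta$.*

*Proof.* Take $\Delta$ small machines and a large machine with cost $\sqrt\Delta$ and capacity $\Delta$. If $\hat n>\Delta$, add a machine with cost $0$ and capacity $\hat n-\Delta$. Suppose that the PoA is below $\sqrt\Delta/4$ throughout the range. Since $\mathrm{OPT}(\hat n-\Delta)=0$, the zero-cost machine charges nothing when it is full.

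An equilibrium with $\hat n+\Delta$ players fills every machine and costs less than $\Delta^{3/2}/2$. So fewer than $\Delta/2$ small machines have opening price above $\sqrt\Delta$. Remove their users and those of the large machine. By Lemma 11, we obtain an equilibrium whose number of players is in the range. It costs more than $\Delta/2$, while the optimum is at most $\sqrt\Delta$, a contradiction. ∎

### 4.2 Mechanisms without a Prediction

The guarantee of Corollary 10 is in terms of $N$. We now show that it cannot be replaced by $O(\sqrt n)$ for every actual number $n$ of players.

**Theorem 13.** *Let $f:[1,\infty)\to[1,\infty)$ be non-decreasing. Suppose that a stable resource-aware mechanism, given no prediction, has PoA at most $f(n)$ in every scheduling game with $n$ players. Then, for every power of two $M$,*

$$f(3M)\cdot f\big(8f(3M)\big)\ge M/128.$$

*In particular, $f(n)$ is not $o(n^\phi)$, where $\phi=(\sqrt5-1)/2$. This holds even for capacitated machines.*

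*Proof.* Let $R$ be the power of two with $4f(3M)\le R<8f(3M)$. It suffices to prove that $f(R)\ge M/(16R)$, so we may assume that $M>16R$. Let $B=16R^2/M<R$.

Take $M$ small machines and, for each power of two $\lambda\in[B,R]$, a large machine with cost $\lambda$ and capacity $\lambda M/R$. The large machines have total cost below $2R$ and total capacity $U<2M$. Every equilibrium with at most $U+M$ players costs at most $R/4$ times the optimum.

An equilibrium with $U+M$ players fills all the machines and costs at most $\frac R4(M+2R)<RM/2$. Hence at least $M/2$ small machines have opening price at most $R$.

We claim that at least $R$ small machines have opening price at most $B$. Suppose not. Then any equilibrium that uses $j\ge2R$ small machines costs at least $jB/2$. For each $n\in[U+2R,U+M]$, fix an equilibrium with $n$ players, and let $j(n)$ be the number of small machines that it uses. We have

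$$j(n)\ge n-U\ge2R\qquad\text{and}\qquad\mathrm{OPT}(n)\le2R+(n-U)\le2(n-U).$$

For $n=U+2R$, this gives $j(n)B/2\le R^2$, that is, $j(n)\le M/8$. On the other hand, $j(U+M)=M$. So there is an $n$ such that $j:=j(n)<M/2\le j(n+1)$.

**The equilibrium with $n$ players.** Let $\omega$ be the least opening price of an empty small machine. Since $j<M/2$, we have $\omega\le R$. Every player pays at most $\omega$, and some player pays more than $B$, so $\omega>B$.

Remove the users of all large machines of cost at least $\omega$. By Lemma 11, this leaves an equilibrium, which still costs at least $jB/2$. The large machines that remain in use have total cost below $2\omega$. The $j$ players on small machines would fit on the large machine whose cost is the least power of two that is at least $\max\{\omega,jR/M\}$. The optimum is thus at most $4\omega+2jR/M$, and

$$\frac{8jR^2}{M}=\frac{jB}{2}\le\frac R4\Big(4\omega+\frac{2jR}{M}\Big).$$

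It follows that $\omega\ge7jR/M$. As $\omega\le R$, we also get $j\le M/7$.

**The equilibrium with $n+1$ players.** At most $j$ small machines have opening price below $\omega$, so this equilibrium costs at least

$$\Big(\frac M2-j\Big)\,\omega\ge\frac M4\cdot\frac{7jR}{M}=\frac74\,jR.$$

However, $\mathrm{OPT}(n+1)\le2(j+1)\le4j$, so it costs at most $jR$. This contradiction proves the claim.

Now return to the equilibrium that fills all the machines, and keep only the users of the $R$ small machines with the lowest opening prices. Each of them pays at most $B$, and at most the opening price of any other small machine. By Lemma 11, they form an equilibrium, which costs at least $R$. They would all fit on the large machine of cost $B$, whose capacity is $16R$. Hence $f(R)\ge R/B=M/(16R)$.

Finally, if $f(n)=o(n^\phi)$, then the left-hand side of the inequality in the theorem is $o(M^{\phi+\phi^2})=o(M)$, which is impossible. ∎

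## 5 Conclusion and Future Directions

In scheduling games with arbitrary non-decreasing costs, a prediction $\hat n\pm\Delta$ with $\hat n\ge\Delta$ allows a PoA of $\Theta(\sqrt\Delta)$, and no better. When a bound on the number of players is known, this closes the gap between the square-root lower bound and the linear upper bound.

We have not closed the gap for mechanisms that receive no prediction. Their best exponent lies between $0.618$ and $1$. The difficulty in extending our mechanism is that $K$ would have to grow with the demand, and the demand can increase by a large factor within a single patch.

A second direction is to treat series-parallel networks. Lemma 7 relies on two players comparing the prices of two single slots, and it is unclear what should replace this when a payment is a sum along a path.

Finally, our mechanism guarantees that equilibria exist, but we do not claim that best-response dynamics reach them. By Theorem 1, ordered protocols, whose dynamics do converge, have a nearly linear PoA in the worst case. It would be interesting to determine the optimal dependence on $\Delta$ among all mechanisms with convergent dynamics.
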